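# Stable Nonconvergence of the LS and PRP Methods with Global Line Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the unrestarted Liu-Storey (LS), Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) methods fail on an open set of problems when each step minimizes the objective globally along the search ray, exactly or with sufficient accuracy. For every $n\ge 8$ and every bounded set of starting points in $R^n$, there is a smooth coercive function on which the gradient norms stay bounded away from zero from all these points. The failure survives every sufficiently small $C^1$ perturbation of the function, and it occurs on an open set of coercive polynomials. The modified LS method studied by Liu and Zheng converges on these polynomials under the same line search.

**Keywords:** Unconstrained Optimization, Conjugate Gradient Method, Exact Line Search, Global Convergence, Stable Counterexample

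## 1. Introduction

This paper asks whether the failure of the classical conjugate gradient methods is confined to exceptional functions and starting points.

For the problem $\min_{x\in R^n}f(x)$, write $g_k=\nabla f(x_k)$ and consider the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

$$\beta_k=\frac{g_k^T(g_k-t\,g_{k-1})}{Q_{k-1}},\qquad Q_{k-1}\in\left\{-g_{k-1}^Td_{k-1},\ \|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\right\}. \tag{1.3}$$

For $t=1$,the three denominators give the LS [1], PRP and HS methods; see the survey [2]. For $t=0$, the second gives the Fletcher-Reeves parameter $\beta_k^{FR}$. Liu and Zheng [3] study the formula $\beta_k^{VLS}$, which takes the first denominator and replaces $t$ by $t_k=\|g_k\|/\|g_{k-1}\|$. This choice makes the parameter nonnegative, and they prove convergence under the line search of Grippo and Lucidi [4]. The numerator goes back to Wei, Yao and Liu [5], and the same formula is treated with strong Wolfe steps in [6].

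Such modifications are motivated by Powell's example [7], in which PRP, stepping to the first local minimizer, keeps its gradients away from zero on a function with bounded level sets. Gilbert and Nocedal [8] restored convergence by imposing either $\beta_k\ge0$ on PRP or $|\beta_k|\le\beta_k^{FR}$. Nonconvergent trajectories for relaxations of these conditions are given in [8,9]. For BFGS there are counterexamples with global line minimization [10], including a polynomial that is unbounded below [11]. Recently Diao [12] gave an example for HS and BFGS with arbitrary Wolfe constants and unbounded level sets.

Each of these results exhibits a specially built function and starting point. To our knowledge, none shows that the failure persists under perturbation. They leave open whether the unmodified methods converge for a generic function or from a random starting point, in which case the modifications would only remove exceptional cases.

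We answer this negatively for line searches satisfying

$$f(x_k)-f(x_{k+1})\ge(1-\sigma)\sup_{\alpha\ge0}\,[f(x_k)-f(x_k+\alpha d_k)], \tag{1.4}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.5}$$

with small $\sigma\ge0$. The case $\sigma=0$ is the usual minimization rule. For every constant $t>0$ and $n\ge8$, the method (1.1)-(1.5) fails on a set of pairs $(f,x_1)$ that is open in both arguments.

As in [7], our iterates travel back and forth near a line. Along this line the function has seven local minima, which we call wells. Their values must remain equal to within a tolerance that tends to zero, and a fixed periodic itinerary cannot maintain this after a perturbation. We arrange that the line search itself supplies feedback: it visits a well when that well is too low, and the visit corrects the imbalance. Control by binary decisions of this kind is reminiscent of the robust encoders in [13].

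Section 2 proves the main theorem. Section 3 compares it with the VLS method and with local line minimization.

## 2. Stable Nonconvergence of the LS Method

We first study a finite-dimensional model of the line searches. Fix $t>0$ and put

$$N=2000,\qquad \Lambda=\max(10^7,10/t),\qquad h=\frac5{3\Lambda},$$

$$(\rho_0,\rho_1,\rho_2)=(5,4,2),\qquad (m_0,m_1,m_2)=(N,3,1).$$

The wells are $j=-3,\dots,3$, and the extra index $-4$ stands for the starting point. Their positions are $p_0=0$ and $p_{\pm j}=\pm(\Lambda-3+j)$ for $j\ge1$. We call $\pm3$ the *end wells* and the others *inner wells*.

Let $\bar\Omega$ be the skew-symmetric matrix in **Table 1**. It satisfies $\bar\Omega_{ij}=\bar\Omega_{-j,-i}$.

**Table 1. The entries $\bar\Omega_{ij}$ for $i<j$.**

| $i\backslash j$ | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| −3 | 2 | 4 | 5 | 6 | 8 | 10 |
| −2 | | 3 | 5 | 4 | 6 | 8 |
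| −1 | | | 5 | 2 | 4 | 6 |
| 0 | | | | 5 | 5 | 5 |
| 1 | | | | | 3 | 4 |
| 2 | | | | | | 2 |

For small $\varepsilon>0$ put $\Omega=\bar\Omega+\varepsilon\omega$. The skew-symmetric matrix $\omega$ is chosen in Lemma 2.1, and its only nonzero entries join an end well to an inner well. Set $w_{\pm3}=1$ and $w_j=\varepsilon m_{|j|}$ for inner wells. For distinct wells define

$$\gamma_{ij}=\frac{\Omega_{ij}}{p_j-p_i},\qquad \psi_{ij}=1-w_j\gamma_{ij},$$

and let $\psi_{-4,j}=1$. For small $\varepsilon$, all $|\psi_{ij}|$ lie in $[1/2,2]$. Constants in $O(\varepsilon)$ may depend on $N,\Lambda$ and $\omega$.

A *state* is a triple $(i,a,V)$, with current index $i$, amplitude $a\ne0$, and a vector $V\in R^7$ of values at the wells. Let $J=\{j\in\{-3,\dots,3\}:(j-i)a>0\}$ be the set of wells ahead. A *successor* is any state $(j,a',V')$ with $j\in J$ and

$$\begin{aligned}
&V_j\le\min_JV+\varepsilon^2|a|,\qquad |a'-a/\psi_{ij}|\le\varepsilon^2|a|,\\
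&|V'_l-V_l+a'w_j\Omega_{jl}|\le\varepsilon^2|a|\quad\text{for all wells } l .
\end{aligned}\tag{2.1}$$

A state is *admissible* if $J\neq\emptyset$, $\max V-\min V\le6|a|$, and, when $i\ne-4$,

$$\min_JV\le V_i-\varepsilon|a|/4 . \tag{2.2}$$

Condition (2.2) will force the line search to leave the current well.

A *pass of sign $+$* starts with $i\in\{-4,-3\}$ and $a>0$, and ends at well $3$. A *pass of sign $-$* starts with $i=3$ and $a<0$, and ends at well $-3$. At the start of a pass of sign $\pm$, let $A=|a|$ and define $y^+,y^-\in R^3$ by

$$V_{\pm3}-V_{\pm j}=\varepsilon Ay_j^\pm,\qquad V_{\mp3}-V_{\mp j}=A(\rho_j+\varepsilon c_j^\mp+\varepsilon y_j^\mp),\qquad j=0,1,2. \tag{2.3}$$

The constants $c_j^\pm$ are also chosen in Lemma 2.1. These equations determine $V$ up to an additive constant. We use the equivalent coordinates

$$X^\pm=y_1^\pm-y_2^\pm,\qquad Y^\pm=y_2^\pm,$$

$$5NE^\pm=y_0^\pm-\tfrac{11}3X^\pm+2Y^\pm-2X^\mp+2Y^\mp . \tag{2.4}$$

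**Lemma 2.1.** There are $\omega$ and $c^\pm$, independent of $\varepsilon$, with the following property for small $\varepsilon$. Suppose a pass of sign $\pm$ starts with coordinates in a fixed bounded set and reaches its end well from $\pm1$ or $\pm2$. Let $n_j\in\{0,1\}$ record whether it visits well $\pm j$. If it starts at $-4$, suppose $n_0=0$.

Then a pass of the opposite sign follows, with amplitude $A'\le(1-\varepsilon)A$. Up to $O(\varepsilon)$, the coordinates change by

$$\begin{aligned}
&\Delta X^\pm=\tfrac{37}4-9n_1-3n_2,\qquad \Delta Y^\pm=\tfrac{13}4-3n_1-2n_2,\qquad \Delta E^\pm=-n_0,\\
&\Delta X^\mp=\Delta Y^\mp=-2\theta,\qquad \Delta E^\mp=n_0-\theta/(3N),
\end{aligned}\tag{2.5}$$

where $\theta=(5Nn_0+\vartheta)/\Lambda$ and $0\le\vartheta\le16$. In addition, a pass of sign $-$ adds $1/4$ to $E^+$ and $h/2-1/4$ to $E^-$.

**Proof.** With numbers $\kappa^\pm\ge6$ to be chosen, set

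$$\omega_{j3}=\rho_j(\kappa^+-m_j)/2,\qquad \omega_{-3,-j}=\rho_j(\kappa^--m_j)/2,\qquad j=1,2.$$

Consider a pass of sign $+$; the other case is its mirror image. Up to $O(\varepsilon^2)$,

$$\psi_{j3}=-1-\varepsilon(\kappa^+-m_j)\ \ (j=1,2),\qquad \psi_{12}=1-3\varepsilon,\qquad \psi_{-3,0}=1-5N\varepsilon/\Lambda .$$

On entering the first visited well among $1,2$, the factor is $1-\varepsilon\vartheta/\Lambda+O(\varepsilon^2)$, with $0\le\vartheta\le15\Lambda/(\Lambda-2)\le16$. Wells $-2$ and $-1$ are not selected, because by (2.3) they lie above well $3$ by $(3+O(\varepsilon))A$ and $(1+O(\varepsilon))A$.

Thus $a$ changes sign exactly on arrival at well $3$. For each of the three routes through wells $1,2$,

$$A'/A=1+\varepsilon(3n_1+n_2+\theta-\kappa^+)+O(\varepsilon^2)\le1-\varepsilon. \tag{2.6}$$

A visit to an inner well $i$ lowers $V_l$ by $\varepsilon Am_i\bar\Omega_{il}+O(\varepsilon^2A)$. Arrival at well $3$ lowers it by $A'\Omega_{l3}+O(\varepsilon^2A)$. Substitution in (2.3) gives, up to $O(\varepsilon)$,

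$$\Delta y_j^+=\sum_{i=0}^2n_im_i(\bar\Omega_{ij}-\bar\Omega_{i3})+[\omega_{j3}-c_j^+],$$

$$\Delta y_j^-=\sum_{i=0}^2n_im_i(\bar\Omega_{-3,i}-\bar\Omega_{-j,i})-\rho_j(3n_1+n_2+\theta)+[\kappa^+\rho_j+\omega_{-j,3}+c_j^-].$$

Without the bracketed constants, Table 1 turns these formulas into

$$\Delta y^+=-n_0(5N,0,0)-n_1(27,12,3)-n_2(7,5,2),$$

$$\Delta y^-=(5Nn_0-12n_1-2n_2,0,0)-\theta(5,4,2).$$

By (2.4), these are the nonconstant terms of (2.5).

It remains to prescribe the constants. Over two passes, the constants added to $y_j^+$ and $y_j^-$ are respectively

$$\omega_{j3}+\omega_{-3,j}+\kappa^-\rho_j,\qquad \omega_{-3,-j}+\omega_{-j,3}+\kappa^+\rho_j .$$

For $j=0$, both can be prescribed by choosing $\kappa^+-\kappa^-$ and $\omega_{03}+\omega_{-3,0}$, keeping $\kappa^\pm\ge6$. For $j=1,2$, use the free entries $\omega_{-3,j}$ and $\omega_{-j,3}$. Finally, $c^+$ and $c^-$ divide these totals between the two passes in any desired way. ∎

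The next lemma shows that the choices made by the line search keep the coordinates bounded.

**Lemma 2.2.** Let $\varepsilon$ be sufficiently small. Suppose $i_1=-4$, $a_1>0$, and each initial coordinate is within $0.01$ of

$$X^\pm=Y^\pm=2,\qquad E^\pm=-\tfrac12 . \tag{2.7}$$

In any finite or infinite sequence of successors starting there, every state is admissible and $\sum_k|a_k|\le8a_1/\varepsilon$. Every transition has $|\psi_{ij}|=1+O(\varepsilon)$, and $\psi_{ij}<0$ only on passing from an inner well to an end well.

**Proof.** A *round* is a pass of sign $+$ followed by one of sign $-$. Write $e=E^+$ and $W=E^++E^-$ at the start of a round. Let $T$ be the set of $(X,Y)$ satisfying

$$1\le Y\le3.3,\qquad -3\le X\le3+1.5Y,\qquad (X\ge0.1\ \text{ or }\ Y\le1.6).$$

We prove by induction that:

1) $(X^\pm,Y^\pm)\in T$ at the start of each pass of sign $\pm$, and this pair is within $0.01$ of $T$ at the start of each opposite pass.

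2) $-1\le e\le0.9$ and $-1.3\le W\le-0.4$.

3) $E^\pm\le0.9$ at the start of each pass of sign $\pm$.

These bounds make all $O(\varepsilon)$ terms uniform.

*The route of a pass.* By symmetry take sign $+$, and write $X,Y,E$ for $X^+,Y^+,E^+$. By (2.3), the heights $(V_j-V_3)/A$ for $j=-3,\dots,3$ are initially $(5,3,1,0,0,0,0)+O(\varepsilon)$. They change by $O(\varepsilon)$ before well $3$ is reached. This proves the bound on $\max V-\min V$, and (2.2) at well $-3$. The first well selected is one of $0,1,2$, since $Y\ge1$.

By 1), $|X^\pm|\le8$ and $|Y^\pm|\le4$. Hence (2.4) gives

$$\left|y_0^+-\max(y_1^+,y_2^+)-5NE\right|<75 .$$

Since $75/(5N)=0.0075$, well $0$ is visited if $E>0.01$ and skipped if $E<-0.01$. In particular, it is skipped in the first pass.

A visit to well $0$ lowers wells $1,2,3$ by the same amount $5N\varepsilon A$, up to $O(\varepsilon^2A)$. As $E\le0.9$, condition (2.2) holds there. The comparison among wells $1,2,3$ is unaffected.

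Next, well $1$ is selected if $X>0.01$, and well $2$ if $X<-0.01$. At well $1$, up to $O(\varepsilon^2A)$,

$$V_1-V_2=\varepsilon A(9-X),\qquad V_3-V_2=\varepsilon A(Y-3).$$

Since $X\le7.95$, condition (2.2) holds. Well $2$ follows if $Y>3.01$, and well $3$ if $Y<2.99$.

At well $2$ we have $V_2-V_3=\varepsilon A(2+3n_1-Y)+O(\varepsilon^2A)$. If $n_1=1$, use $Y\le3.3$. If $n_1=0$, then $X\le0.01$, so $Y\le1.6$ by the definition of $T$. In both cases (2.2) holds, and well $3$ follows. Lemma 2.1 therefore applies.

*Invariance of $T$.* We have $2\theta<0.003$. So over two passes $(X,Y)$ receives the increment in **Table 2**, with an error below $0.01$ in each coordinate.

**Table 2. The three routes and the resulting values $(X',Y')$.**

| Route | Necessary condition | Increment | Result |
|---|---|---|---|
| $1,3$ | $X\ge-0.01,\ Y\le3.01$ | $(1/4,\ 1/4)$ | $X'\ge0.23,\ 1.24\le Y'\le3.27$ |
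| $1,2,3$ | $X\ge-0.01,\ Y\ge2.99$ | $(-11/4,\ -7/4)$ | $X'\ge-2.77,\ 1.23\le Y'\le1.56$ |
| $2,3$ | $X\le0.01,\ Y\le1.6$ | $(25/4,\ 5/4)$ | $X'\ge3.24,\ 2.24\le Y'\le2.86$ |

On the first two routes, $X-1.5Y$ decreases by at least $0.1$. On the third,

$$X'-1.5Y'\le0.01-1.5+4.375+0.025<3 .$$

So $(X',Y')\in T$. The point after one pass is within $0.01$ of the error-free image, which also lies in $T$. This proves 1).

*The bounds on $e$ and $W$.* Let $n^\pm$ record the visits to well $0$ in the two passes of a round. Take $\varepsilon$ small relative to $h<2\cdot10^{-7}$. By (2.5), the middle of the round has $E^-=W-e+n^++\zeta_0$, and the next round starts with

$$e'=e-n^++n^-+\tfrac14+\zeta_1,\qquad W'=W+h\left(\tfrac12-n^+-n^-+\zeta_2\right). \tag{2.8}$$

Here $|\zeta_0|,|\zeta_1|\le2h$ and $|\zeta_2|\le0.01$.

The rule for visiting well $0$ gives $-1.01\le e-n^+\le0.01$. Hence $E^-\le0.62$, which proves 3). If $n^-=0$, then $-0.77\le e'\le0.27$. If $n^-=1$, then $e-n^+\le W+0.02$, so $0.23\le e'\le0.88$. The bounds on $e$ are preserved.

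If $W\le-1.1$, then $E^-\le-0.08$ and $n^-=0$. If $W\ge-0.6$ and $e\in[0.05,0.35]$ modulo $1$, then $e-n^+\in[-0.95,-0.65]$, so $E^-\ge0.04$ and $n^-=1$. By (2.8), $e$ enters this interval modulo $1$ at least once in any four consecutive rounds.

Now group the rounds into blocks of $40$. Within a block, $W$ moves by less than $0.01$. Summing the first equation of (2.8) gives

$$8\le\sum n^+-\sum n^-\le12 .$$

If a block starts with $W\le-1.2$, then $\sum n^-=0$, and $W$ increases by at least $h(20-12-1)$. If it starts with $W\ge-0.5$, then $\sum n^-\ge10$, and $W$ decreases by at least $h(28-20-1)$. Thus $W\in[-1.21,-0.49]$ at the start of every block, and 2) follows.

Each pass has at most four steps, and $|a|\le2A$ during it. The bound on $\sum|a_k|$ now follows from (2.6). The factors $\psi_{ij}$ on these routes were computed in Lemma 2.1. ∎

We now realize the model by an objective function. Fix $\varepsilon$ so small that Lemma 2.2 holds and the symmetric matrix

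$$\Gamma_{jj}=1/w_j,\qquad \Gamma_{ij}=\gamma_{ij}/t\quad(i\ne j)$$

is positive definite. This is possible because its off-diagonal entries are bounded, its inner diagonal entries tend to infinity, and $\Gamma_{-3,3}=5/(t\Lambda)\le1/2$. For $n\ge8$, choose linearly independent $G_{-3},\dots,G_3\in R^{n-1}$ with Gram matrix $\Gamma$, and put $G_{-4}=0$. Then, for wells $i\neq j$ and $l$,

$$1-t\,\frac{G_i^TG_j}{\|G_j\|^2}=\psi_{ij},\qquad (tp_l-tp_j)\frac{G_j^TG_l}{\|G_j\|^2}=w_j\Omega_{jl}. \tag{2.9}$$

Write $x=(\xi,z)\in R\times R^{n-1}$ and $P_j=(tp_j,0)$. Using cutoff functions with small disjoint supports, take $F\in C^\infty(R^n)$ equal to

- $(\xi-tp_j)^2+G_j^Tz$ near each well $P_j$;
- $2-\frac12\|x-P_{-4}\|^2$ near $P_{-4}$;
- $2+\|x\|^2$ outside these supports.

On the axis $z=0$, the function $F$ is nonnegative and vanishes exactly at the seven wells. Let $B$ be a closed ball centered at the origin with the supports in its interior. Consider the functions $f\in C^1(R^n)$ satisfying

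$$|f-F|+\|\nabla f-\nabla F\|<\delta\ \text{ on }B,\qquad f>F-\delta\ \text{ outside }B. \tag{2.10}$$

For small $r>0$ let $I_j=[tp_j-r,tp_j+r]$. Write $d_k=D_k(1,v_k)$. The $k$th search line is the graph of an affine function $z_k(\xi)$ with slope $v_k$, and we put $|z_k|=\|z_k(0)\|+\|v_k\|$. If the first coordinate $\xi_k$ of $x_k$ lies in $I_{i_k}$, the *state of iteration $k$* is $(i_k,a_k,V^k)$, where

$$a_k=\frac{\|g_k\|^2}{D_k},\qquad V_l^k=\min_{\xi\in I_l}f(\xi,z_k(\xi)).$$

Below, $o(1)$ denotes a quantity that tends uniformly to zero with $r$. Constants $C$ depend only on the data fixed before $r$.

**Lemma 2.3.** For every sufficiently small $r$ there is $\delta\in(0,r)$ with the following property. Let $f$ satisfy (2.10), and let $0\le\sigma\le r$. Suppose the state of iteration $k$ is admissible and

$$|z_k|\le\delta,\qquad |a_k|\le\delta,\qquad \sigma\,(f(x_k)-\min V^k)\le r|a_k|, \tag{2.11}$$

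$$\left|g_k^Td_k+\|g_k\|^2\right|\le4\sigma\|g_k\|^2 . \tag{2.12}$$

Then a step satisfying (1.4) and (1.5) exists. After any such step, $\beta_{k+1}$ is defined, the new state is a successor of the old one, and (2.12) holds for $k+1$. Moreover,

$$|z_{k+1}-z_k|\le C|a_k|,\qquad f(x_{k+1})\le V^{k+1}_{i_{k+1}}+|a_{k+1}| . \tag{2.13}$$

**Proof.** Put $i=i_k$. By (2.12), $d_k$ is a descent direction. Since $f$ is coercive, a global minimizer on the ray exists, and it satisfies (1.4) and (1.5).

Given $r$, choose $\delta$ so that, for some $c>0$, every line with $|z|\le\delta$ has $f\ge c$ outside the intervals $I_{-3},\dots,I_3$, while $|V_l|+r\delta<c$ for all $l$. This is possible by the behavior of $F$ on the axis.

The ray covers the intervals $I_j$ with $j\in J$ and part of $I_i$, and it meets no others. By (2.2), its minimum value is $\min_JV^k$. By (1.4) and (2.11),

$$f(x_{k+1})\le\min_JV^k+r|a_k|. \tag{2.14}$$

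For $r\le\varepsilon^2$, condition (2.2) excludes $I_i$. Hence $\xi_{k+1}\in I_j$ for some $j\in J$, and the first condition in (2.1) holds.

We have $g_k=(0,G_i)+o(1)$ and $g_{k+1}=(0,G_j)+o(1)$. By (1.5) and (2.12), each denominator in (1.3) equals $\|g_k\|^2(1+O(\sigma))$. So (2.9) gives

$$\beta_{k+1}=(\psi_{ij}+o(1))\frac{\|g_{k+1}\|^2}{\|g_k\|^2}. \tag{2.15}$$

This also holds for $i=-4$, because $G_{-4}=0$. Since $|\psi_{ij}|\le2$, it follows that $|\beta_{k+1}g_{k+1}^Td_k|\le4\sigma\|g_{k+1}\|^2$. This is (2.12) for $k+1$.

The first component of (1.2) gives $1/a_{k+1}=(\psi_{ij}+o(1))/a_k+o(1)$. Hence

$$a_{k+1}=a_k\left(1/\psi_{ij}+o(1)\right).$$

The other components give $D_{k+1}(v_{k+1}-v_k)=-G_j+o(1)$. The two lines meet at $x_{k+1}$. Therefore, uniformly for bounded $\xi$,

$$z_{k+1}(\xi)-z_k(\xi)=-a_{k+1}\left[(\xi-tp_j)\frac{G_j}{\|G_j\|^2}+o(1)\right].$$

This proves the first bound in (2.13).

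Over $I_l$, the $z$-gradient of $f$ between these lines is $G_l+o(1)$. Apply the mean value theorem at each fixed $\xi\in I_l$, use (2.9), and take minima over $I_l$. We obtain

$$V_l^{k+1}=V_l^k-a_{k+1}w_j\Omega_{jl}+o(1)|a_k| .$$

Thus (2.1) holds for small $r$. The second bound in (2.13) follows from (2.14) and $\Omega_{jj}=0$. ∎

**Theorem 2.1.** Let $t>0$, $n\ge8$ and $\nu>0$, and let $S\subset R^n$ be bounded. There exist a coercive function $F\in C^\infty(R^n)$, quadratic outside a closed ball $B$, and constants $\delta,\sigma_0,c_0>0$ with the following property.

Let $f\in C^1(R^n)$ satisfy (2.10), let $x_1\in S$, and let $0\le\sigma\le\sigma_0$. For each denominator in (1.3) and every choice of steps satisfying (1.4) and (1.5), the method (1.1)-(1.3) is well defined and

$$\|g_k\|\ge1\qquad\text{for all }k\ge1 .$$

Moreover, for all $k\ge1$,

$$g_k^Td_k\le-\tfrac12\|g_k\|^2,\qquad f(x_{k+1})\le f(x_k)+c_0\alpha_kg_k^Td_k, \tag{2.16}$$

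$$\beta_{k+1}\ge-\nu,\qquad |\beta_{k+1}|\le(1+\nu)\beta_{k+1}^{FR}. \tag{2.17}$$

For some degree, the functions satisfying (2.10) include a nonempty open set of coercive polynomials of that degree.

**Proof.** We begin with the function $F$ constructed above.

*Entering the model.* Let $\bar V$ be a solution of (2.3) for a pass of sign $+$, with $A=1$ and the coordinates (2.7). By linear independence, there is $\bar v\in R^{n-1}$ with

$$(tp_l-tp_{-4})\,G_l^T\bar v=\bar V_l,\qquad l=-3,\dots,3 .$$

Take $f=F$ and $x_1=P_{-4}+\tau(1,\bar v)$, where $0<\tau<r$. Then

$$d_1=\tau(1,\tau\bar v)$$

if we rescale the transverse displacement by $\tau$; that is, from now on we fix

$$x_1=P_{-4}+\tau(1,\tau\bar v).$$

With this choice, $a_1=\tau(1+\tau^2\|\bar v\|^2)$ and $z_1(\xi)=\tau(\xi-tp_{-4})\bar v$. Compare this line with the axis by the mean value theorem, as in Lemma 2.3. The result is $V^1/a_1=\bar V+o(1)$.

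Fix $r$ so small that Lemma 2.3 holds and the initial coordinates are within $0.005$ of (2.7). Take $\delta$ from that lemma. With $C$ as in (2.13), fix $\tau$ so small that

$$|z_1|+8(C+1)a_1/\varepsilon<\delta. \tag{2.18}$$

Finally set $\sigma_0=r\min(1/7,a_1/4)$. Since $f(x_1)-\min V^1<3$, condition (2.11) holds strictly for $k=1$.

The quantities $a_1,z_1,V^1$ depend continuously on $x_1$ and on $f\in C^1(B)$. Hence (2.11), (2.18) and the hypothesis of Lemma 2.2 hold for every $x_1$ in a small ball and every $f$ in a smaller neighborhood of the form (2.10). Condition (2.12) holds because $d_1=-g_1$.

*Induction.* Suppose the states up to iteration $k$ form a sequence of successors. By Lemma 2.2 they are admissible and $\sum_{j\le k}|a_j|\le8a_1/\varepsilon$. By (2.13) and (2.18), $|z_k|\le\delta$ and $|a_k|\le\delta$. For $k\ge2$, admissibility and (2.13) give

$$f(x_k)-\min V^k\le7|a_k|.$$

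So (2.11) holds, and Lemma 2.3 continues the induction.

Consequently, every $x_k$ with $k\ge2$ lies near a well, and $\|g_k\|\ge1/2$. Also $\|g_1\|\ge\tau/2$ if the neighborhoods are small enough.

The first inequality of (2.16) follows from (2.12). For the second, (1.4) and (2.2) give a decrease of at least $\varepsilon|a_k|/8$, whereas

$$\alpha_k|g_k^Td_k|\le2|a_k|\,|\xi_{k+1}-\xi_k|\le C|a_k|.$$

The first step has an even larger decrease, since $f(x_1)>1$.

By (2.15) and Lemma 2.2, $|\beta_{k+1}|/\beta_{k+1}^{FR}=1+O(\varepsilon)+o(1)$. A negative parameter occurs only on passing from an inner well to an end well, where $\beta_{k+1}^{FR}=O(\varepsilon)$. Thus (2.17) holds if $\varepsilon$, and then $r$, were chosen small enough.

*Rescaling.* The method and (1.4)-(1.5) are equivariant under translations and dilations of $x$, and under multiplication of $f$ by a positive constant. These operations leave $\beta_k$ unchanged. We may therefore make the ball of starting points contain $S$, and make the lower bound on $\|g_k\|$ at least $1$.

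*Polynomials.* Let $B$ have center $x_B$ and radius $R$, and let $3B$ be the concentric ball of radius $3R$. Choose a polynomial $q_0$ with $|q_0-F|+\|\nabla q_0-\nabla F\|<\delta/3$ on $3B$. Put

$$q=q_0+\left(\|x-x_B\|/(2R)\right)^{2K}.$$

For large $K$, the added term is as small as we wish in $C^1(B)$. It is nonnegative everywhere, and outside $3B$ it exceeds $2|q_0-F|$. So $q$ satisfies (2.10). Every polynomial of degree $2K$ whose coefficients are sufficiently close to those of $q$ does too. ∎

## 3. Consequences and Comparison

Take $t=1$ in Theorem 2.1. In dimension $n\ge8$, the LS, PRP and HS methods with global line minimization converge neither for generic objectives nor from almost every starting point. By (1.5) and (2.16), the failing runs also satisfy the strong Wolfe and sufficient descent conditions.

The bounds (2.17) show that two relaxed safeguards are never activated on these runs. For any $\nu>0$, stable failure remains if $\beta_k$ is truncated below at $-\nu$, or truncated in modulus at $(1+\nu)\beta_k^{FR}$. With $\nu=0$, these are the safeguards of [8].

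To locate the cause of the failure, we use the hypothesis of [3].

**Assumption (H):** The level set $\{x:f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous in a neighborhood of it.

The polynomials in Theorem 2.1 satisfy this assumption. The next proposition rests on known arguments: part 1) follows [8,6], and part 2) follows [14] and [15, Section 14.1]. We include short proofs for completeness.

**Proposition 3.1.** Suppose that Assumption (H) holds. The iteration (1.1)-(1.2) terminates at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.

1) $\beta_k=\beta_k^{VLS}$, and the steps satisfy (1.4) and (1.5) with $\sigma<1/2$.

2) $f$ is real analytic on $R^n$, $\beta_k$ is given by (1.3) with $t=1$, and each step goes to the first local minimizer on the ray.

**Proof.** Suppose $\inf_k\|g_k\|>0$. In case 1), the inequality $0\le g_k^T(g_k-t_kg_{k-1})\le2\|g_k\|^2$ and (1.5) give $|g_k^Td_k+\|g_k\|^2|\le2\sigma\|g_k\|^2$. In case 2), $g_k^Td_k=-\|g_k\|^2$.

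In both cases each step decreases $f$ by at least a constant times $(g_k^Td_k)^2/\|d_k\|^2$, and Lipschitz continuity bounds the parameter. Thus

$$\sum_k\|d_k\|^{-2}<\infty,\qquad |\beta_k|\le C\|x_k-x_{k-1}\| .$$

In particular $\|d_k\|\to\infty$, and $\|d_k\|\le2|\beta_k|\,\|d_{k-1}\|$ for large $k$. By the arithmetic-geometric mean inequality, we reach a contradiction once the average steplength is shown to tend to zero.

In case 1), put $u_k=d_k/\|d_k\|$. Since $\beta_k\ge0$, we have $\|u_k-u_{k-1}\|\le2\|g_k\|/\|d_k\|$, and these numbers are square summable. Summation by parts gives

$$\sum_{k\le K}\|x_{k+1}-x_k\|=\sum_{k\le K}u_k^T(x_{k+1}-x_k)=O(\sqrt K).$$

In case 2), $f$ is nonincreasing along each step. If the steps did not tend to zero, a subsequence of them would converge to a segment on which $f$ is constant. By analyticity, $f$ would be constant on the whole line through it. This contradicts Assumption (H). ∎

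**Table 3** collects the results for the polynomials and starting points of Theorem 2.1 with $t=1$.

**Table 3. The LS and VLS methods on the same open set of problems.**

| Formula | Line search | Outcome |
|---|---|---|
| LS | (1.4)-(1.5), $\sigma\le\sigma_0$ | $\lVert g_k\rVert\ge1$ for all $k$ |
| VLS | (1.4)-(1.5), $\sigma<1/2$ | $\liminf\lVert g_k\rVert=0$ |
| LS | first local minimizer | $\liminf\lVert g_k\rVert=0$ |
| VLS | Grippo-Lucidi [3] | $\liminf\lVert g_k\rVert=0$ |

Under global line minimization, the factor $t_k$ in [3] therefore removes a failure that occurs on an open set, and no positive constant can take its place. On these polynomials, the LS method converges when each step stops at the first local minimizer, and it fails when each step finds the best point on the ray.

Theorem 2.1 assumes exact arithmetic, no restarts, and a sufficiently accurate global line search. It makes no claim about backtracking or other local searches. We have not optimized the dimension or the constants, and we do not know whether stable failure occurs for $n\le7$.

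## 4. References

[1] Y. Liu and C. Storey, "Efficient Generalized Conjugate Gradient Algorithms. Part 1: Theory," *Journal of Optimization Theory and Applications*, Vol. 69, 1991, pp. 129-137.

[2] W. W. Hager and H. Zhang, "A Survey of Nonlinear Conjugate Gradient Methods," *Pacific Journal of Optimization*, Vol. 2, 2006, pp. 35-58.

[3] J. Liu and L. Zheng, "Modified LS Method for Unconstrained Optimization," *Applied Mathematics*, Vol. 2, 2011, pp. 779-782.

[4] L. Grippo and S. Lucidi, "A Globally Convergent Version of the Polak-Ribière Conjugate Gradient Method," *Mathematical Programming*, Vol. 78, 1997, pp. 375-391.

[5] Z. Wei, S. Yao and L. Liu, "The Convergence Properties of Some New Conjugate Gradient Methods," *Applied Mathematics and Computation*, Vol. 183, 2006, pp. 1341-1350.

[6] S. Yao, Z. Wei and H. Huang, "A Note about WYL's Conjugate Gradient Method and Its Applications," *Applied Mathematics and Computation*, Vol. 191, 2007, pp. 381-388.

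[7] M. J. D. Powell, "Nonconvex Minimization Calculations and the Conjugate Gradient Method," *Lecture Notes in Mathematics*, Vol. 1066, Springer, 1984, pp. 122-141.

[8] J. C. Gilbert and J. Nocedal, "Global Convergence Properties of Conjugate Gradient Methods for Optimization," *SIAM Journal on Optimization*, Vol. 2, 1992, pp. 21-42.

[9] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, "Convergence Properties of Nonlinear Conjugate Gradient Methods," *SIAM Journal on Optimization*, Vol. 10, 1999, pp. 345-358.

[10] W. F. Mascarenhas, "The BFGS Method with Exact Line Searches Fails for Non-Convex Objective Functions," *Mathematical Programming*, Vol. 99, 2004, pp. 49-61.

[11] Y. H. Dai, "A Perfect Example for the BFGS Method," *Mathematical Programming*, Vol. 138, 2013, pp. 501-530.

[12] R. Diao, "Counterexamples for BFGS-Type Methods under Arbitrary Strong Wolfe Constants," arXiv:2609.09686, 2026.

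[13] I. Daubechies, R. A. DeVore, C. S. Güntürk and V. A. Vaishampayan, "A/D Conversion with Imperfect Quantizers," *IEEE Transactions on Information Theory*, Vol. 52, 2006, pp. 874-885.

[14] M. J. D. Powell, "Restart Procedures for the Conjugate Gradient Method," *Mathematical Programming*, Vol. 12, 1977, pp. 241-254.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
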